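# What does it cost InfoNCE to preserve modality-specific information?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thoreau, Levillain and Derksen studied the loss of modality-specific information for linear encoders aligned by regression. They left open the size of this loss and its theory for non-linear encoders and contrastive objectives. We treat arbitrary encoders into the unit sphere of $\mathbb R^K$, with linear prediction heads and the large-batch InfoNCE loss at a fixed temperature $\tau$. Suppose that $\tau(K-r)>5$. For every data distribution, we prove that decoding $r-1+4/(\tau(K-r)-1)$ units of whitened modality-specific variance forces a loss at least that of aligned, uniform embeddings in dimension $K-r$. The bound is exact when the modalities share a continuous variable without noise, and the targets of each modality are determined by it and independent of the other. For such data the trade-off curve has exactly flat steps, and we solve the joint prediction and alignment problem in closed form for $C$ targets per modality when $\tau(K-C)\ge5$. The temperature condition is necessary up to a constant factor. When $\tau K$ is small and $K$ is large, Gaussian targets still cost one dimension each to leading order, whereas categorical targets are much cheaper.

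## 1 Introduction

Contrastive learning aligns the representations of paired observations, such as a radar image and an optical image of the same forest. Downstream tasks often depend on quantities that only one sensor measures. Thoreau et al. (2025) asked whether alignment can preserve them. They measured information by the coefficient of determination of a linear head, called $\sigma$-informativeness, and studied the sum of two prediction losses and a weighted alignment loss. Their analysis concerns linear encoders and a regression surrogate for alignment. Among its limitations, they note that practical methods use InfoNCE, and that it says neither how much information is lost nor which features are affected.

For non-linear encoders, the distance between paired representations cannot answer these questions. An encoder can write a target into a coordinate of arbitrarily small amplitude, and a linear head will still read it. Alignment is then almost perfect, but that coordinate no longer helps to separate negative pairs. The real question is *whether any encoder, however non-linear, can do better than giving up one coordinate per target*. Our contributions are as follows.

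- We prove a lower bound on InfoNCE in terms of $\sigma$-informativeness. It holds for every data distribution, including every finite training set, when the temperature times the remaining dimension exceeds 5.
- In the same temperature range, for data that split into shared and specific parts, we show that the bound is exact. We also solve the joint learning problem for every alignment weight: principal components of the targets are kept or lost according to an explicit threshold.
- We construct examples that limit further improvement. The informativeness threshold in the lower bound has a fractional part that is optimal within a factor 3.5. The constant 5 cannot be replaced by $1/160$, and at low temperature the cost depends on the type of target.

Section 2 sets up the problem and Section 3 states the exact results. Section 4 treats low temperatures. Sections 5 and 6 discuss related work and limitations. Complete proofs are in the Appendix.

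## 2 Multimodal Representation Learning by Contrastive Alignment

Let $(X_1,X_2)$ be a random pair of observations. The representations are unit vectors $Z_i=f_i(X_i)\in\mathbb R^K$, where $f_1,f_2$ are arbitrary measurable maps. Put $\beta=1/\tau$. Primes denote an independent copy, and $\mathbb E'$ is the expectation over that copy. The InfoNCE loss (Oord et al., 2018), in the large-batch form of Wang and Isola (2020), is $\mathcal L=(\mathcal L_{12}+\mathcal L_{21})/2$, where
$$\mathcal L_{ij}=\mathbb E\log\mathbb E' e^{\beta\langle Z_i,Z_j'\rangle}-\beta\,\mathbb E\langle Z_1,Z_2\rangle .$$
Under the empirical distribution of $N$ samples, $\mathcal L+\log N$ is exactly the full-batch CLIP loss (Radford et al., 2021).

The targets $Y_i\in\mathbb R^{C_i}$ are centered and square integrable. Let $\Pi_i$ be the orthogonal projection in $L^2$ onto the span of the centered coordinates of $Z_i$. Thus $\Pi_iY_j$ is the least squares prediction of $Y_j$ from $Z_i$, with an intercept.

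**Definition 1 (Informativeness, after Thoreau et al.).** If $\operatorname{Cov}(Y_1)=I_C$, the informativeness of $Z_i$ about $Y_1$ is $\sigma_{i1}=\mathbb E|\Pi_iY_1|^2/C$.

The number $C\sigma_{11}\in[0,C]$ counts the targets that $Z_1$ preserves. Our constructions use the following data model.

**Definition 2 (Split data).** The data are *split* if each $Y_i$ is a function of $X_i$ and is independent of the other modality, and if some variable $S$, uniform on $[0,1]$, is both a function of $X_1$ and a function of $X_2$.

This idealizes the synthetic experiment of Thoreau et al., where shape is shared while texture and color are specific. Only the specific factors are targets here.

**Framework.** We study their non-linear objective with InfoNCE as the alignment loss:
$$\inf_{f_1,f_2}\ \underbrace{\mathbb E|Y_1-\Pi_1Y_1|^2}_{\text{prediction loss 1}}+\underbrace{\mathbb E|Y_2-\Pi_2Y_2|^2}_{\text{prediction loss 2}}+\lambda\,\mathcal L,\qquad\lambda>0. \tag{1}$$
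When $\operatorname{Cov}(Y_1)=I_C$, we also study the trade-off curve
$$\mathcal L^*(s)=\lim_{\varepsilon\downarrow0}\ \inf\{\mathcal L:\ C\sigma_{11}\ge s-\varepsilon\},\qquad 0\le s\le C.$$
The limit accommodates unbounded targets, which a bounded representation can only approximate.

Let $u$ be uniform on the unit sphere of $\mathbb R^d$. The loss of $Z_1=Z_2=u$ is
$$L_d=\log\mathbb E e^{\beta u_1}-\beta .$$
The cost of giving up a $k$-th dimension is $\delta_k=L_{K-k}-L_{K-k+1}$. By Lemma 1 in the Appendix, $\delta_k$ is nondecreasing in $k$, and
$$\frac{0.94}{2\tau^2(K-k)(K-k+1)}\le\delta_k\le\frac{1}{2\tau^2(K-k)(K-k+1)}\qquad\text{if }\tau(K-k)\ge5. \tag{2}$$

## 3 How Modality-Specific Information Costs Whole Dimensions

We first solve problem (1), and then describe the trade-off curve. Let $\gamma_{i1}\ge\gamma_{i2}\ge\cdots$ be the eigenvalues of $\operatorname{Cov}(Y_i)$, padded with zeros, and put $\gamma_k=\gamma_{1k}+\gamma_{2k}$.

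**Theorem 1 (Solution of the learning problem).** *Let the data be split, let $C=\max(C_1,C_2)$, and assume $\tau(K-C)\ge5$. For every $\lambda>0$, the value of (1) is*
$$\lambda L_K+\sum_{k=1}^C\min(\gamma_k,\lambda\delta_k).$$
*Suppose also that $\gamma_k\ne\lambda\delta_k$ for all $k\le C$, and let $r$ be the number of these indices with $\gamma_k>\lambda\delta_k$. Along every minimizing sequence, $\mathcal L\to L_{K-r}$ and prediction loss $i$ tends to $\sum_{k>r}\gamma_{ik}$.*

*Proof.* See Appendix A.3. ∎

The information lost is therefore the tail of the target spectrum, cut at about $\lambda/(2\tau^2K^2)$ when $C\ll K$. Only the covariances of the targets matter. Moreover, the two tasks do not compete. A dimension released for one modality is also available to the other, which is why their eigenvalues are added before thresholding.

A weighted sum such as (1) detects only the convex envelope of a trade-off curve. The curve itself has more structure.

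**Theorem 2 (The staircase).** *Let $\operatorname{Cov}(Y_1)=I_C$, let $1\le r\le C$ be an integer, and put $d=K-r$. Assume $\tau d>5$, and put $\theta=4/(\tau d-1)$.*

*(i) For every joint distribution of $(X_1,X_2,Y_1)$ and all encoders with $\sigma_{11}\ge\sigma_{21}$,*
$$C\big(\sqrt{\sigma_{11}}-\sqrt{\sigma_{21}}\big)^2\ge r-1+\theta\quad\Longrightarrow\quad\mathcal L\ge L_{K-r}.$$

*(ii) For split data, $\mathcal L^*(s)=L_{K-r}$ whenever $r-1+\theta<s\le r$.*

*(iii) For split data, $\mathcal L^*(s)<L_{K-r}$ whenever $s\le r-1+2/(\tau d+2)$.*

The left side of (i) is the amount of modality-specific variance referred to in the abstract. It equals $C\sigma_{11}$ for split data, since then $\sigma_{21}=0$.

For example, take split data with $K=512$ and $\tau=0.07$. Explaining 12% of the variance of one specific target costs exactly as much as explaining all of it. Preserving 99.15 targets costs exactly as much as preserving 100, namely $L_{412}-L_{512}\approx0.048$ nats. Spreading the same explained variance over more targets does not help. Part (iii) shows that $\theta$ is optimal within a factor $2(\tau d+2)/(\tau d-1)$, which is below 3.5 and tends to 2 as $\tau d\to\infty$.

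*Proof.* Let $D=\mathbb E|Z_1-Z_2|^2$. Let $v_1\le\dots\le v_K$ be the eigenvalues of the covariance of the midpoint $H=(Z_1+Z_2)/2$. The argument has four steps.

1. We compare the law of $H$ with the uniform law on a sphere that omits its $r$ directions of least variance. This shows that $\mathcal L<L_{K-r}$ requires $D<\theta(v_1+\dots+v_r)$.
2. We show that informative directions are misaligned in proportion to their variance, whatever their scale.
3. Under the hypothesis of (i), this gives $D\ge\theta(v_1+\dots+v_r)$.
4. Explicit encoders give the upper bounds in (ii) and (iii).

The details are in Appendices A.2 and A.4. ∎

## 4 Two Controlled Examples at Low Temperature

For split data, Theorems 1 and 2 charge all targets with the same covariance equally. This fails when $\tau K$ is small. We compare Gaussian targets with *categorical targets* $Y_1=\sqrt n\,Oe_y$. Here $n=C+1$, the label $y$ is uniform on $\{1,\dots,n\}$, and $O\in\mathbb R^{C\times n}$ has orthonormal rows orthogonal to the all-ones vector. This is the whitened one-hot code of $y$.

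**Theorem 3 (Gaussian and categorical targets).** *Let the data be split, with $1\le C\le K-3$ and $\tau K\le1$. Put $\Lambda=\log(1/(\tau K))$.*

*(i) If $Y_1\sim\mathcal N(0,I_C)$, then for $0\le s\le C$,*
$$\frac{K-s-2}{2}\Lambda\ \le\ -\mathcal L^*(s)\ \le\ \frac{K-s}{2}\Lambda+3K .$$
*At $s=0$ these bounds hold for any targets.*

*(ii) If $Y_1$ is categorical, then for $0\le\sigma<1$,*
$$-\mathcal L^*(\sigma C)\ \ge\ \frac{K-2}{2}\Lambda-\frac K2\log\frac{\pi}{\sqrt{1-\sigma}}-\frac{2}{\tau\sqrt{K-2}} .$$

*(iii) Let $Y_1$ be categorical, with $\tau K=1/40$, $C=K-3$ and $r=\lfloor 3C/4\rfloor$. Then $\tau(K-r)>1/160$, and $\mathcal L^*(r)<L_{K-r}$ for all large $K$.*

*Proof.* See Appendix A.5. ∎

Fix $\tau K$ and $\sigma$, and let $K\to\infty$ with $s=\sigma C$ proportional to $K$. The cost $\mathcal L^*(s)-\mathcal L^*(0)$ is then $s\Lambda/2+O(K)$ for Gaussian targets and $O_\sigma(K)$ for categorical targets. The implied constants do not depend on $\tau K$, so the ratio of the two costs can be made arbitrarily large. The reason is that a one-hot vector has a small inner product with every vector whose coordinates are all small. It can therefore be added on top of the shared code.

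## 5 Related work

Liang et al. (2023) and Dufumier et al. (2025) use information decompositions to show that standard contrastive objectives favor redundant information. Jiang et al. (2023) bound the downstream error of exactly aligned representations from below. Almudévar et al. (2025) and Shihata (2026) relate exact alignment and information bottlenecks to the removal of specific information. The preprint *Beyond Content and Style* (2026) bounds the retention of a factor in terms of the alignment error. Our bounds concern the value of InfoNCE, and remain positive relative to $L_K$ for informative encoders whose alignment error tends to zero.

Kamai et al. (2026) give closed-form solutions and recovery conditions for linear alignment and cross-prediction in a spiked model. Zhao et al. (2026) report a critical weight above which view-specific style is no longer detected. We know of no earlier exact trade-off between InfoNCE and informativeness over unrestricted encoders.

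Several ingredients come from elsewhere. The role of the uniform law and of the Gaussian kernel is due to Wang and Isola (2020). Passing to the sum of the two representations is the change of variables of Minty (1962). The symmetrization in Lemma 2 is related to entropic self-transport (Feydy et al., 2019). Reserving coordinates for specific information is a standard design (e.g. Jiang et al., 2023), and our contribution is to prove its optimality. The Gaussian bound is motivated by the fact that a convex body has high-dimensional normal cones only on a low-dimensional set (Anderson and Klee, 1952). The categorical example uses sparse superposition in the spirit of Elhage et al. (2022).

## 6 Limitations and perspectives

Our results concern linear heads applied to the representations that enter the loss. They do not cover non-linear heads, features taken before a projection head, a learned temperature, or small mini-batches. Our optimal sequences use heads of diverging norm. Bounding that norm preserves the lower bounds but may destroy their tightness, as may noise in the shared variable.

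We have not determined the shape of the curve between its flat steps, or the exact temperature at which the law of one dimension per target first fails. The latter has practical interest: at $\tau=0.01$, Theorem 2 covers $r\le267$ for $K=768$, but only $r\le11$ for $K=512$.

## References

- Almudévar, A., Hernández-Lobato, J. M., Khurana, S., Marxer, R., and Ortega, A. (2025). Aligning multimodal representations through an information bottleneck. *ICML*. arXiv:2506.04870.
- Anderson, R. D. and Klee, V. L. (1952). Convex functions and upper semi-continuous collections. *Duke Math. J.* 19.
- *Beyond Content and Style: Partially Preserved Factors in Self-Supervised Learning from Augmentations* (2026). arXiv:2612.34922.
- Carlier, G., Chernozhukov, V., and Galichon, A. (2016). Vector quantile regression: an optimal transport approach. *Ann. Statist.* 44(3).
- Dufumier, B., Castillo-Navarro, J., Tuia, D., and Thiran, J.-P. (2025). What to align in multimodal contrastive learning? *ICLR*.
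- Elhage, N. et al. (2022). Toy models of superposition. arXiv:2209.10652.
- Feydy, J. et al. (2019). Interpolating between optimal transport and MMD using Sinkhorn divergences. *AISTATS*.
- Jiang, Q. et al. (2023). Understanding and constructing latent modality structures in multi-modal representation learning. *CVPR*. arXiv:2303.05952.
- Kamai, I., Van Assel, H., Regev, A., Perets, H. B., and Balestriero, R. (2026). When to align, when to predict: a phase diagram for multimodal learning. arXiv:2606.11190.
- Liang, P. P. et al. (2023). Factorized contrastive learning: going beyond multi-view redundancy. *NeurIPS*.
- Minty, G. J. (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* 29.
- Oord, A. v. d., Li, Y., and Vinyals, O. (2018). Representation learning with contrastive predictive coding. arXiv:1807.03748.
- Radford, A. et al. (2021). Learning transferable visual models from natural language supervision. *ICML*.
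- Shihata, Y. (2026). Asymmetric multimodal learning: the alignment redundancy bound and decomposed JEPAs. arXiv:2611.16639.
- Thoreau, R., Levillain, J., and Derksen, D. (2025). Can multimodal representation learning by alignment preserve modality-specific information? arXiv:2509.17943.
- Wang, T. and Isola, P. (2020). Understanding contrastive representation learning through alignment and uniformity on the hypersphere. *ICML*.
- Watson, G. N. (1944). *A Treatise on the Theory of Bessel Functions*, 2nd ed. Cambridge University Press.
- Zhao, R., Chen, Y., Zhang, J., Zou, Z., and Che, T. (2026). Shared Gaussianization: what Gaussian regularizers certify about contrastive learning, and what they miss. arXiv:2610.10299.

## A Appendix

### A.1 The sphere constants

For real $d>0$, with $(a)_n$ the rising factorial, define
$$M_d(t)=\sum_{n\ge0}\frac{(t^2/4)^n}{n!\,(d/2)_n},\qquad m_d=M_d'/M_d,\qquad \ell_d=\log M_d(\beta).$$
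For integer $d$ we have $M_d(t)=\mathbb Ee^{tu_1}$, so $L_d=\ell_d-\beta$.

**Lemma 1.** *Let $d\ge1$ be an integer.*

*(a) $\ell_d\le\beta^2/(2d)$, and $\log M_d(\beta\sqrt x)\ge x\ell_d$ for $0\le x\le1$.*

*(b) $m_d(\beta)\ge1/(\tau d+1)$. If $\beta\ge d$, then $\frac{d-1}2\log\frac\beta d\le-L_d\le\frac d2\log\frac{2e\beta}d$.*

*(c) The sequence $\delta_k$ is nondecreasing and satisfies (2).*

*Proof.* (a) For real $d>0$, the Bessel product formula (Watson, 1944, §15.41) reads $M_d(t)=\prod_n(1+t^2/j_n^2)$, where $j_n$ are the positive zeros of $J_{d/2-1}$. Comparing coefficients of $t^2$ gives $\sum j_n^{-2}=1/(2d)$. The first claim follows. The second follows from concavity of $x\mapsto\log(1+x\beta^2/j_n^2)$. The product also shows that $m=m_d$ satisfies $0\le m(t)\le t/d$, and that $m(t)/t$ decreases, so $m'\le m/t$.

(b) The series solves $M''+(d-1)M'/t=M$, so $m'=1-m^2-(d-1)m/t$. Hence, for real $d>0$,
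$$1-m^2\le dm/t. \tag{3}$$
For integer $d$, $m$ and $m'$ are the mean and variance of $u_1$ under an exponential tilt. Thus $m\le1$ and $m'\ge0$, and so $2(1-m)\ge1-m^2\ge(d-1)m/t$. Together with (3), this gives
$$m\ge\frac t{t+d},\qquad \frac{d-1}{2t+d-1}\le1-m\le\min\Big(1,\frac d{2t}\Big).$$
Now integrate, using $-L_d=\int_0^\beta(1-m)\,dt$.

(c) Each term of $M_x(\beta)$ is log-convex in $x$, so $\ell_x$ is convex and $\delta_k$ is nondecreasing. Let $n$ be a random integer with probabilities proportional to these terms. Then
$$-\partial_x\ell_x=\mathbb E\sum_{j=0}^{n-1}\frac1{x+2j},\qquad \frac nx-\frac{n(n-1)}{x^2}\le\sum_{j=0}^{n-1}\frac1{x+2j}\le\frac nx .$$
We have $\mathbb En=\beta m_x(\beta)/2$. By (3) and $m_x(\beta)\le\beta/x$, we also have $m_x(\beta)\ge(\beta/x)(1-\beta^2/x^2)$. Shifting the series by two terms gives $\mathbb E\,n(n-1)\le\beta^4/(4x^2)$. Therefore
$$\frac{\beta^2}{2x^2}\Big(1-\frac{3\beta^2}{2x^2}\Big)\le-\partial_x\ell_x\le\frac{\beta^2}{2x^2}.$$
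Integrating over $[K-k,K-k+1]$, where $\beta/x\le1/5$, gives (2). ∎

### A.2 Two inequalities and a construction

Recall that $H=(Z_1+Z_2)/2$, that $D=\mathbb E|Z_1-Z_2|^2$, and that $v_1\le\dots\le v_K$ are the eigenvalues of $\operatorname{Cov}(H)$.

**Lemma 2 (Comparison with a smaller sphere).** *For every integer $0\le r<K$ and every $d$ with $\beta\le d\le K-r$,*
$$\mathcal L\ge L_{K-r}+\frac{\beta^2}{d}\Big(\frac{\tau d-1}4\,D-\sum_{k\le r}v_k\Big).$$

*Proof.* By symmetry it suffices to bound $\mathcal L_{12}$.

**Step 1.** Put $w=1/\mathbb E'e^{\beta\langle Z_1,Z_2'\rangle}$ and $z=(we^{\beta\langle Z_1,Z_2\rangle})^{1/2}$, so that $\mathcal L_{12}=-2\mathbb E\log z$. Both $we^{\beta\langle Z_1,Z_2'\rangle}$ and $w'e^{\beta\langle Z_1',Z_2\rangle}$ have mean one. Their geometric mean therefore has mean at most one:
$$1\ge\mathbb E\mathbb E'\,zz'e^{-\beta\langle Z_1-Z_1',Z_2-Z_2'\rangle/2}\ge\mathbb E\mathbb E'\,zz'\kappa(H,H').$$
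Here $\kappa(x,y)=e^{-\beta|x-y|^2/2}$, and we used $\langle a,b\rangle\le|a+b|^2/4$.

**Step 2.** Let $P$ project onto the span of orthonormal eigenvectors for $v_1,\dots,v_r$. Put $c=P\,\mathbb EH$ and $n=K-r$. Let $\nu$ be the law of $c+u$, with $u$ uniform on the unit sphere of $\ker P$, and let $\Psi(x)=\int\kappa(x,y)\,d\nu(y)$. Then $\iint\kappa\,d\nu\,d\nu=e^{L_n}$.

The kernel $\kappa$ is positive definite. Step 1, Cauchy–Schwarz for this kernel, and Jensen's inequality give
$$e^{L_n}\ge\big(\mathbb E\,z\Psi(H)\big)^2\ge\exp\big(-\mathcal L_{12}+2\mathbb E\log\Psi(H)\big).$$
Thus $\mathcal L_{12}\ge2\mathbb E\log\Psi(H)-L_n$.

**Step 3.** Put $x=|(I-P)H|^2\le1$. Then
$$\Psi(H)=e^{-\beta(|PH-c|^2+x+1)/2}M_n(\beta\sqrt x).$$
By Lemma 1(a),
$$2\log\Psi(H)-L_n\ge L_n+(\beta-2\ell_n)(1-x)-\beta|PH-c|^2 .$$
Since $Z_1,Z_2$ are unit vectors, $1-x=|Z_1-Z_2|^2/4+|PH|^2$. Also $\mathbb E|PH|^2\ge\mathbb E|PH-c|^2=\sum_{k\le r}v_k$, and $2\ell_n\le\beta^2/d\le\beta$. Taking expectations,
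$$\mathcal L_{12}\ge L_n+(\beta-2\ell_n)\frac D4-2\ell_n\sum_{k\le r}v_k .$$
Replacing $2\ell_n$ by its upper bound $\beta^2/d$ proves the lemma. ∎

Let $\Gamma_i$ project in $L^2$ onto the span of the coordinates of $Y_i$. Let $q_{i1}\ge\dots\ge q_{iK}$ be the largest eigenvalues of $\Pi_i\Gamma_i\Pi_i$, padded with zeros if necessary. These are the squared canonical correlations of $Z_i$ and $Y_i$. They lie in $[0,1]$ and vanish for $k>C_i$. Put $q_k=\max(q_{1k},q_{2k})$.

**Lemma 3 (Information forces relative misalignment).** *We have $\mathbb E|\Pi_iY_i|^2\le\sum_k\gamma_{ik}q_{ik}$. If $Y_1$ is uncorrelated with $Z_2$ and $Y_2$ is uncorrelated with $Z_1$, then $D\ge\sum_kq_kv_k$.*

*Proof.* The operator $\sum_jY_{ij}\otimes Y_{ij}$ on $L^2$ has the same nonzero eigenvalues as $\operatorname{Cov}(Y_i)$. The operator $\Gamma_i\Pi_i\Gamma_i$ has the same nonzero eigenvalues as $\Pi_i\Gamma_i\Pi_i$. The trace of their product is $\mathbb E|\Pi_iY_i|^2$, so the first claim is von Neumann's trace inequality.

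For the second claim, fix $k$ with $q_k>0$, say $q_k=q_{1k}$, and put $\rho=\sqrt{1-q_k}$. The top $k$ eigenvectors of $\Pi_1\Gamma_1\Pi_1$ have the form $\langle a_j,Z_1-\mathbb EZ_1\rangle$, with $a_1,\dots,a_k$ linearly independent. For $a$ in their span, put $\xi_i=\langle a,Z_i-\mathbb EZ_i\rangle$. Then $\|\xi_1-\Gamma_1\xi_1\|\le\rho\|\xi_1\|$ and $\Gamma_1\xi_2=0$. Hence
$$2\mathbb E\,\xi_1\xi_2\le2\rho\|\xi_1\|\|\xi_2\|\le\rho(\|\xi_1\|^2+\|\xi_2\|^2).$$
It follows that
$$\operatorname{Var}\langle a,Z_1-Z_2\rangle\ge\frac{4(1-\rho)}{1+\rho}\operatorname{Var}\langle a,H\rangle\ge q_k\operatorname{Var}\langle a,H\rangle .$$

For $\varepsilon>0$, put $A=\operatorname{Cov}(Z_1-Z_2)+\varepsilon I$ and $B=\operatorname{Cov}(H)+\varepsilon I$. Since $q_k\le1$, we have $a^TAa\ge q_k\,a^TBa$ on a $k$-dimensional subspace. By Courant–Fischer, the $k$-th largest eigenvalue of $N=B^{-1/2}AB^{-1/2}$ is at least $q_k$. This also holds when $q_k=0$.

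The trace of a product of two symmetric matrices is at least the sum of the products of their oppositely ordered eigenvalues. Therefore
$$D+K\varepsilon\ge\operatorname{tr}A=\operatorname{tr}(NB)\ge\sum_kq_kv_k .$$
Let $\varepsilon\to0$. ∎

**Lemma 4 (Reserved coordinates).** *Let the data be split. For all $\tau>0$, $0\le r<K$ and $\varepsilon>0$, there are encoders with $\mathcal L\le L_{K-r}+\varepsilon$ and with prediction loss $i$ at most $\sum_{k>r}\gamma_{ik}+\varepsilon$ for both $i$.*

*Proof.* Choose a function $u$ of $S$ that is uniform on the unit sphere of $\mathbb R^{K-r}$. Let $\tilde Y_i\in\mathbb R^r$ consist of the first $r$ principal components of $Y_i$, truncated to be bounded and padded with zeros if necessary. For small $t>0$, put
$$Z_i=\Big(\sqrt{1-t^2|\tilde Y_i|^2}\,u,\ t\tilde Y_i\Big).$$
A linear head recovers $\tilde Y_i$, so a high enough truncation level gives the prediction bounds for every such $t$. As $t\to0$, the representations converge uniformly to $(u,0)$, and hence $\mathcal L\to L_{K-r}$. ∎

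### A.3 Proof of Theorem 1

Fix any encoders. Apply Lemma 2 with $d=K-C$, so that $(\tau d-1)/4\ge1$. Average it over a random $r\in\{0,\dots,C\}$ with $\Pr(r\ge k)=q_k$. Since the data are split, Lemma 3 applies and gives
$$\mathcal L\ge L_K+\sum_{k\le C}q_k\delta_k+\frac{\beta^2}d\Big(D-\sum_{k\le C}q_kv_k\Big)\ge L_K+\sum_{k\le C}q_k\delta_k . \tag{4}$$
Lemma 3 also gives
$$\mathbb E|Y_i-\Pi_iY_i|^2\ge\sum_{k\le C}\gamma_{ik}(1-q_k). \tag{5}$$
The objective is therefore at least
$$\lambda L_K+\sum_{k\le C}\big[(1-q_k)\gamma_k+q_k\lambda\delta_k\big]\ge\lambda L_K+\sum_{k\le C}\min(\gamma_k,\lambda\delta_k). \tag{6}$$
Since $\gamma_k$ is nonincreasing and $\delta_k$ is nondecreasing, the indices with $\gamma_k>\lambda\delta_k$ form an initial segment $\{1,\dots,r\}$. Lemma 4 with this $r$ approaches the lower bound.

If there are no ties, (6) forces every minimizing sequence to satisfy $q_k\to1$ for $k\le r$ and $q_k\to0$ for $k>r$. By (4) and (5), the lower limit of each of the three losses is at least its claimed limit. Their weighted sum converges to the weighted sum of those limits, so each loss converges. ∎

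### A.4 Proof of Theorem 2

**Part (i).** The residual $Y^\perp=Y_1-\Pi_2Y_1$ is uncorrelated with $Z_2$, and $\operatorname{Cov}(Y^\perp)\preceq I_C$. In $L^2$ norm,
$$\|\Pi_1Y^\perp\|\ge\|\Pi_1Y_1\|-\|\Pi_2Y_1\|=\sqrt C\big(\sqrt{\sigma_{11}}-\sqrt{\sigma_{21}}\big).$$
Apply Lemma 3 to the targets $(Y^\perp,0)$. It gives $\sum_kq_k\ge r-1+\theta$ and $D\ge\sum_kq_kv_k$.

Put $p_k=\min(1,q_k/\theta)$, and let $j$ be the number of indices with $q_k\ge\theta$. If $j\ge r$, then $\sum_kp_k\ge r$. Otherwise, since $q_k\le1$ and $\theta<1$,
$$\sum_kp_k\ge j+\frac{r-1-j+\theta}\theta\ge r .$$
The weights $p_k\in[0,1]$ thus have total mass at least $r$, so
$$D/\theta\ge\sum_kp_kv_k\ge v_1+\dots+v_r .$$
Lemma 2 with $d=K-r$ gives $\mathcal L\ge L_{K-r}$.

**Part (ii).** For split data, $\sigma_{21}=0$. Part (i) gives the lower bound and Lemma 4 gives the upper bound.

**Part (iii).** By monotonicity, it suffices to take $s=r-1+2/(\tau d+2)$. Put $m=m_d(\beta)$. Lemma 1(b) gives
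$$1-(1-m)^2\ge\frac{2\tau d+1}{(\tau d+1)^2}>\frac2{\tau d+2}.$$
Choose $\alpha$ strictly between the two outer quantities. Then $\rho=\sqrt{1-\alpha}$ exceeds $1-m$.

From $S$, construct $u$ uniform on the unit sphere of $\mathbb R^d$ and an independent uniform sign $\zeta$. Let $\tilde Y$ be a bounded truncation of the first $r-1$ coordinates of $Y_1$. Let $\eta$ be a bounded truncation of its $r$-th coordinate, standardized to mean zero and variance one. The pair $(\tilde Y,\eta)$ is independent of $(u,\zeta)$. Put $A=\rho\zeta+\sqrt\alpha\,\eta$ and, for small $t>0$,
$$Z_1=\Big(\sqrt{1-t^2A^2-t^4|\tilde Y|^2}\,u,\ tA,\ t^2\tilde Y\Big),\qquad Z_2=\big(\sqrt{1-t^2}\,u,\ t\zeta,\ 0\big).$$
The variance explained by the last $r$ coordinates of $Z_1$ does not depend on $t$. Its lower limit, as the truncation level grows, is at least $r-1+\alpha>s$. Fix a level at which it exceeds $s$.

Uniformly over pairs of samples,
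$$\langle Z_1,Z_2'\rangle=\Big(1-\frac{t^2(A^2+1)}2\Big)\langle u,u'\rangle+t^2A\zeta'+O(t^4).$$
The variables $A$ and $\zeta$ are centered, have variance one and covariance $\rho$, and are jointly independent of $u$. In either direction, the expected log-partition term is therefore $\ell_d-\beta t^2m+O(t^4)$. Also $\mathbb E\langle Z_1,Z_2\rangle=1-t^2(1-\rho)+O(t^4)$. Hence
$$\mathcal L=L_d+\beta t^2(1-\rho-m)+O(t^4),$$
which is below $L_d$ for small $t$. ∎

### A.5 Proof of Theorem 3

**Part (i).** Lemma 4 with $r=\lceil s\rceil$, followed by Lemma 1(b), gives the left inequality. For the right inequality, fix any encoders and write $s=C\sigma_{11}$. It suffices to prove $-\mathcal L\le(K-s)\Lambda/2+3K$. Below, $I(\cdot\,;\cdot)$ is mutual information and $h$ is differential entropy.

**Step 1: a coupling bound.** Let $T$ be any random vector. Given $T$, draw $Z_1^*$ and $Z_2^*$ independently from the conditional laws of $Z_1$ and $Z_2$. Apply the Gibbs variational inequality $\log\int e^g\,d\mu\ge\int g\,d\nu-\mathrm{KL}(\nu\|\mu)$ conditionally on either starred variable. Each expected log-partition term in $\mathcal L$ is then at least $\beta\mathbb E\langle Z_1^*,Z_2^*\rangle-I(Z_1^*;Z_2^*)$. By data processing, $I(Z_1^*;Z_2^*)\le I(T;Z_2)$. Hence
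$$-\mathcal L\le\beta\,\mathbb E\langle Z_1,Z_2-\mathbb E[Z_2\mid T]\rangle+I(T;Z_2). \tag{7}$$

**Step 2: choice of $T$.** Let $\Sigma=\operatorname{Cov}(Z_1)$. Let $A$ equal $(\Sigma+I_K/K)^{1/2}\Sigma^{-1/2}$ on the range of $\Sigma$ and zero on its kernel. With $A^+$ its pseudo-inverse, put
$$F=A(Z_1-\mathbb EZ_1),\qquad G=A^+Z_2 .$$
Then $\mathbb E|F|^2\le2$ and $|G|\le1$. On the range of $\Sigma$ we have $\operatorname{Cov}(F)\succeq I_K/K$. The prediction $\hat Y=\Pi_1Y_1$ has covariance at most $I_C$, so $\hat Y=BF$ for a matrix $B$ with $BB^T\preceq KI_C$.

Let $V$ be a random vector, chosen in Step 3. Put
$$\tilde F=\mathbb E[F\mid Z_2,V],\qquad T=\tilde F+G+\xi,$$
where $\xi\sim\mathcal N(0,\tau I_K)$ is independent of everything else. The expectation in (7) equals $\mathbb E\langle F,G-\mathbb E[G\mid T]\rangle$. Its second factor is a function of $(Z_2,V,\xi)$, so it equals
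$$\mathbb E\langle\tilde F-\mathbb E[\tilde F\mid T],\,G-\mathbb E[G\mid T]\rangle\le\tfrac14\mathbb E\big|\tilde F+G-\mathbb E[\tilde F+G\mid T]\big|^2\le\tfrac14\mathbb E|\xi|^2=\frac{\tau K}4 .$$
Since $\mathbb E|\tilde F+G|^2\le6$, the capacity bound for the Gaussian channel gives
$$I(T;Z_2,V)\le\frac K2\log\Big(1+\frac6{\tau K}\Big)\le\frac K2(\Lambda+\log7).$$
By the chain rule, (7) becomes
$$-\mathcal L\le\frac K2\Lambda+1.23K-I(T;V\mid Z_2). \tag{8}$$
This already proves the assertion at $s=0$ for any targets.

**Step 3: choice of $V$.** We use the conditional Brenier theorem (Carlier et al., 2016, Section 2). For square-integrable $\hat Y$, it provides, on a possibly enlarged probability space, a vector $U\sim\mathcal N(0,I_C)$ independent of $Z_2$ and a measurable map $Q$ with $\hat Y=Q(U,Z_2)$. Each $Q(\cdot,z)$ is the gradient of a convex function. Moreover, $U$ maximizes $\mathbb E\langle\hat Y,U\rangle$ among standard Gaussian vectors independent of $Z_2$. Since $Y_1$ is such a vector,
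$$\mathbb E\langle\hat Y,U\rangle\ge\mathbb E\langle\hat Y,Y_1\rangle=\mathbb E|\hat Y|^2=s .$$
Take $V=(U+N)/\sqrt2$, with $N$ an independent standard Gaussian vector. Then $B\tilde F=\Phi(V,Z_2)$, where
$$\Phi(v,z)=\mathbb E\,Q\big((v+N)/\sqrt2,z\big).$$
For almost every $z$, this is the gradient of a smooth convex function of $v$. Thus $J=\sqrt2\,\nabla_v\Phi(V,Z_2)$ is symmetric positive semidefinite.

Expand $Q(\cdot,z)=\sum_nQ_n$ by Hermite degree, so that $\Phi(\cdot,z)=\sum_n2^{-n/2}Q_n$. Gaussian integration by parts and the bound $n2^{1-n}\le1$ give
$$\mathbb E\operatorname{tr}J=\mathbb E\langle\hat Y,U\rangle\ge s,\qquad \mathbb E\|J\|_F^2=\sum_nn2^{1-n}\,\mathbb E|Q_n|^2\le s . \tag{9}$$

**Step 4: an entropy bound.** Put $\epsilon=\sqrt{\tau K}\le1$ and $R=\sqrt2\,\Phi(V,Z_2)+\epsilon V$. Given $Z_2$, the map $V\mapsto R$ is smooth and strongly monotone, hence a diffeomorphism. So
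$$h(R\mid Z_2)=h(V)+\mathbb E\log\det(J+\epsilon I_C).$$
On the other hand, $R-\sqrt2B(T-G)=\epsilon V-\sqrt2B\xi$ is Gaussian with covariance at most $3\epsilon^2I_C$. Hence $h(R\mid T,Z_2)\le h(V)+\frac C2\log(3\epsilon^2)$, and
$$I(T;V\mid Z_2)\ge\mathbb E\log\det(I_C+J/\epsilon)-\frac C2\log3 .$$
For every $x\ge0$,
$$\log(1+x/\epsilon)\ge(2x-x^2)\log(1/\epsilon)-2/e .$$
For $x\ge1$ this follows from $2x-x^2\le1$. For $0<x<1$, put $p=2x-x^2\in(0,1)$, and use $1+x/\epsilon\ge(x/\epsilon)^p$ and $p\log x\ge2x\log x\ge-2/e$. The case $x=0$ is immediate.

Summing over the eigenvalues of $J$ and using (9) gives $I(T;V\mid Z_2)\ge s\Lambda/2-1.29C$. With (8) and $C\le K$, this proves (i).

**Part (ii).** Put $p=K-2\ge n$ and $a=\sqrt{1-\sigma}/2$. From $S$, construct $w$ uniform on $[-1,1]^p$. Define the unit vector
$$g=\big(w/\sqrt p,\ \sqrt{1-|w|^2/p}\big)\in\mathbb R^{p+1}.$$
Let $b=ag+(1-a)e_y$, which has norm at most one, and set
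$$Z_1=\big(b,\sqrt{1-|b|^2}\big),\qquad Z_2=(g,0).$$
Applying $\sqrt n\,O/(1-a)$ to the first $n$ coordinates of $Z_1$ returns $Y_1$ plus a centered error with covariance
$$\frac{a^2n}{3p(1-a)^2}I_C\preceq(1-\sigma)I_C .$$
Thus $\sigma_{11}\ge\sigma$.

Every similarity $\langle Z_1,Z_2'\rangle$, including that of a positive pair, differs from $a\langle g,g'\rangle$ by at most $1/\sqrt p$. Moreover, $1-\langle g,g'\rangle=|g-g'|^2/2\ge|w-w'|^2/(2p)$. Bounding an integral over the cube by the Gaussian integral over $\mathbb R^p$, we obtain
$$\mathcal L\le\frac{2\beta}{\sqrt p}+\mathbb E\log\mathbb E'e^{-a\beta|w-w'|^2/(2p)}\le\frac{2\beta}{\sqrt p}+\frac p2\log\frac{\pi p}{2a\beta}.$$
Substituting $a$ and using $p\le K$ proves (ii).

**Part (iii).** We have $K-r>K/4$, so $\tau(K-r)>1/160$. Since $r\le3C/4$, part (ii) with $\sigma=3/4$ gives
$$\liminf_{K\to\infty}\frac{-\mathcal L^*(r)}K\ge\frac12\log\frac{40}{2\pi}>0.92 .$$
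Since $(K-r)/K\to1/4$ and $\beta=40K$, Lemma 1(b) gives
$$\limsup_{K\to\infty}\frac{-L_{K-r}}K\le\frac18\log(320e)<0.85 .$$
Hence $\mathcal L^*(r)<L_{K-r}$ for all large $K$. ∎
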